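# Joint Precision Matrix Estimation: The Minimax Rate at Bounded Rank and Its Jump at a Critical Misalignment

Claude

*Autonomous unpublished manuscript*

Let $V_1,\dots,V_K$ be known groups of $m$ observations each, and put $n=Km$. The observations are independent, with

$$Y_i\sim\mathcal N_p(0,\Omega_k),\qquad \Omega_k^{-1}=\Sigma_0+\Sigma_k+\sigma^2I,\qquad i\in V_k. \tag{1}$$

The component $\Sigma_0=U_0\Lambda_0U_0^T$ has rank $r_0$ and is shared. The component $\Sigma_k=U_k\Lambda_kU_k^T$ has rank $r_k$ and belongs to group $k$. The factors $U_0,U_k$ have orthonormal columns.

Hu (2023, Section 3) proposes (1) as an extension of the joint covariance model. Hu's Algorithm 1 sums the leading spectral projectors of the groups and returns the top $r_0$ eigenvectors of the sum. For model (1) it is to be run on the inverse sample covariance matrices. This requires $m\ge p$, and no guarantee is given.

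We ask how well any method can estimate $U_0$. We determine the minimax rate up to constants when the ranks are bounded, the spikes are at least $\sigma^2$, the misalignment parameter defined below is at most $1/3$, $m$ exceeds a constant, and $n\ge(1+\epsilon)p$. Each group may thus be far smaller than $p$. The rate has a sharp transition: for strong spikes and small groups, a one percent increase in misalignment can lower the minimax error from order $1$ to order $n^{-1/2}$.

We take $\sigma$ as known and rescale so that $\sigma=1$. We write $C(\cdot)$ for the column space, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. The loss is $\|\sin\Theta(\hat U_0,U_0)\|=\|(I-U_0U_0^T)\hat U_0\|$, which is a metric on subspaces of dimension $r_0$.

## 1 Minimax Rate

We work with the parameter space

$$\mathcal P(\lambda,\kappa,\theta)=\Big\{(\Sigma_0,\Sigma_k):\ U_0^TU_k=0,\quad \lambda I\preceq\Lambda_0,\Lambda_k\preceq\kappa\lambda I,\quad \Big\|\frac1K\sum_kU_kU_k^T\Big\|\le1-\theta\Big\}.$$

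The misalignment $\theta$ comes from Shi and Al Kontar (2024). It quantifies Hu's identifiability condition $\cap_kC(U_k)=\{0\}$. Throughout, we assume

$$K\ge2,\quad r_0,r_k\ge1,\quad r:=\max_k(r_0+r_k)<p/2,\quad \lambda\ge1,\quad 1\le\kappa\le\infty,\quad 0<\theta\le1/3. \tag{2}$$

Let $\mathcal R$ be the infimum of all $t$ for which some estimator has loss at most $t$ with probability at least $0.9$, uniformly over $\mathcal P(\lambda,\kappa,\theta)$. Define

$$\tau=\frac1{1+\lambda},\qquad \theta_c=\frac{1-1/\kappa}{1+\lambda},$$

$$T_1=\sqrt{\frac{\tau p}{n}},\qquad T_2=\sqrt{\frac{\tau}{n\theta}},\qquad T_3=\frac{\tau}{\sqrt n\,\big[(\theta-\theta_c)_++\theta\sqrt{m/p}\,\big]}.$$

**Theorem 1.1 (Minimax rate).** *Assume (2) and fix $\epsilon\in(0,1]$. There is $m_0=m_0(r,\epsilon)$ such that, if $m\ge m_0$ and $n\ge(1+\epsilon)p$, then*

$$\mathcal R\asymp1\wedge(T_1+T_2+T_3).$$

*If $n<p-r_0$, then $\mathcal R\asymp1$ for every $m$ and $\lambda$. The constants depend only on $r$ and $\epsilon$.*

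*Proof of Theorem 1.1.* Combine Theorems 2.2 and 3.1. $\square$

**Corollary 1.2 (Jump).** *Assume (2), fix $\kappa>1$, and suppose that $m_0(r,1)\le m\le p\le\lambda$ and $n\ge2p$. With constants depending on $r$ and $\kappa$,*

$$\mathcal R\asymp\sqrt{\frac{p}{nm}}\ \text{ at }\theta=\theta_c,\qquad\qquad \mathcal R\asymp\frac1{\sqrt n}\ \text{ at }\theta=1.01\,\theta_c.$$

*Proof of Corollary 1.2.* Let $\theta=(1+\delta)\theta_c$ with $0\le\delta\le1$. Then $T_1\le n^{-1/2}\asymp T_2$ and $T_3\asymp n^{-1/2}/(\delta+\sqrt{m/p})$. $\square$

For fixed $m\ge m_0$ and $K=p\to\infty$, these two rates are $1$ and $n^{-1/2}$. Above $\theta_c$, the pooled covariance has smaller variance on $C(U_0)$ than in every orthogonal direction. At $\theta_c$, a group-specific direction can match that variance. The theorem shows that no use of the group labels can make up for this loss when $m\ll p$.

The closest earlier results concern the JIVE model, in which the low-rank components add variance and Algorithm 1 is known as AJIVE (Feng et al., 2018). Yang and Ma (2025) prove lower bounds of the form $T_1+T_2$. For two views, Song, Yang and Ma (2026) obtain a sharp rate with a third term proportional to $1/\theta$, assuming that each view can estimate its own signal space. We borrow their idea of rotating the shared direction while hiding the direction that would reveal the rotation.

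Theorem 1.1 allows any number of groups, does not assume that a single group is informative, and has a threshold $\theta_c$ that is absent from those rates. The one-group version of (1) is probabilistic minor component analysis (Williams and Agakov, 2002). We know of no earlier minimax result for the joint model.

## 2 Lower Bound

The main step bounds the information that one group carries about a rotation. As in Blachman (1965), we write the score as a conditional expectation in more than one way. Constants in this section depend only on $r$.

**Lemma 2.1 (Information about a rotation).** *Let $q\ge3$, $\omega>0$, $1+a>0$ and $1+b(1+\omega)>0$. Draw $w$ uniformly from the sphere of radius $\sqrt\omega$ in the last $q$ coordinates of $\mathbb R^{q+2}$. Given $w$, draw $m$ independent centered Gaussian vectors with precision matrix*

$$I+a\,e_1e_1^T+b\,(e_2+w)(e_2+w)^T,$$

*and rotate their first two coordinates by an angle $\phi$. With $w$ unobserved, the Fisher information about $\phi$ satisfies*

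$$\mathcal I\le\frac{1+\omega}{(1+a)(1+b(1+\omega))}\Big[m(b-a-ab\omega)^2+a^2b^2\omega^2\,\frac{m(m+1)}{q-1}\Big]. \tag{3}$$

*Suppose further that $a=\lambda$, $b>0$ and $\mu:=1-\lambda/b\le\lambda\omega$. If $\mu\le1/2$ or $m\le q/10$, then*

$$\mathcal I\lesssim m(\lambda\omega-\mu)^2+(\lambda\omega)^2m^2/q. \tag{4}$$

*Proof of Lemma 2.1.* The information does not depend on $\phi$, so take $\phi=0$. Write the data matrix as $(z,y,X)$, with $z,y\in\mathbb R^m$ and $X\in\mathbb R^{m\times q}$. Put

$$\zeta=Xw,\qquad \eta=y+\zeta,\qquad W=X(I-ww^T/\omega)X^T.$$

The matrix $W$ is standard Wishart with $q-1$ degrees of freedom and is independent of $(y,\zeta)$. The vector $z\sim\mathcal N(0,I/(1+a))$ is independent of $(y,X,w)$.

The Gaussian normalizing constant does not depend on $w$. The posterior of $w$ therefore has density proportional to $e^{-b|y+Xw|^2/2}$ on the sphere. Denote its expectation by $\mathbb E_*$. Differentiating the marginal density shows that the score is $\pm z^T\mathbb E_*(b\eta-ay)$, so

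$$\mathcal I=(1+a)^{-1}\,\mathbb E\,|\mathbb E_*(b\eta-ay)|^2. \tag{5}$$

For uniform $w$ and smooth $f$, integration by parts on the sphere gives $\mathbb E[(I-ww^T/\omega)\nabla f]=\frac{q-1}{\omega}\mathbb E[wf]$. Apply this to the posterior density and multiply by $X$. We obtain $\mathbb E_*\zeta=-\frac{b\omega}{q-1}\mathbb E_*(W\eta)$, and hence

$$\mathbb E_*(b\eta-ay)=\mathbb E_*\Big[\Big((b-a)I-\frac{ab\omega}{q-1}W\Big)\eta\Big].$$

The entries of $\eta$ are independent with variance $(1+\omega)/(1+b(1+\omega))$, and $\mathbb E\|W/(q-1)-I\|_F^2=m(m+1)/(q-1)$. Jensen's inequality in (5) proves (3).

Now let $a=\lambda$ and $b>0$. Then (3) gives

$$\mathcal I\le\frac1{1-\mu}\Big[m(\lambda\omega-\mu)^2+(\lambda\omega)^2\frac{m(m+1)}{q-1}\Big],$$

which proves (4) for $\mu\le1/2$.

It remains to treat $\mu>1/2$ and $m\le q/10$. The posterior density of $\zeta$ is proportional to

$$\big(\omega-\zeta^T(XX^T)^{-1}\zeta\big)_+^{(q-m-2)/2}\,e^{-b|y+\zeta|^2/2}.$$

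It is continuously differentiable with compact support, so its logarithmic gradient has posterior mean zero. Since $XX^T=W+\zeta\zeta^T/\omega$, the Sherman–Morrison formula turns this identity into

$$\mathbb E_*(b\eta)=-\mathbb E_*(\tilde W\zeta)/\omega,\qquad \tilde W=(q-m-2)W^{-1}.$$

As $b\eta-\lambda y=\mu b\eta+\lambda\zeta$, we get

$$\mathbb E_*(b\eta-\lambda y)=\omega^{-1}\,\mathbb E_*[(\lambda\omega I-\mu\tilde W)\zeta].$$

The inverse Wishart moments (von Rosen, 1988), with $\nu=q-1$, are

$$\mathbb EW^{-1}=\frac{I}{\nu-m-1},\qquad \mathbb E\operatorname{tr}W^{-2}=\frac{m(\nu-1)}{(\nu-m)(\nu-m-1)(\nu-m-3)}.$$

They give $\mathbb E\tilde W=I$ and $\mathbb E\|\tilde W-I\|_F^2\le m(m+1)/(q-m-4)\le4m^2/q$. The entries of $\zeta$ are independent with variance at most $\omega$. Hence (5) yields

$$\mathcal I\le\frac\tau\omega\Big[m(\lambda\omega-\mu)^2+\frac{4\mu^2m^2}{q}\Big].$$

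Finally, $1/2<\mu\le\lambda\omega$ implies $\tau/\omega\le2$, and (4) follows. $\square$

**Theorem 2.2 (Lower bound).** *Assume (2), and let $m\ge1$. For every estimator there is a parameter in $\mathcal P(\lambda,\kappa,\theta)$ at which, with probability at least $0.4$, the loss is $\gtrsim1\wedge(T_1+T_2+T_3)$. If $n<p-r_0$, this lower bound can be replaced by a constant.*

*Proof of Theorem 2.2.* It suffices to treat the terms separately. The constants are uniform in $\kappa$, the spaces increase with $\kappa$, and $T_3$ is continuous in $\theta_c$. We may therefore assume $\kappa<\infty$.

*Step 1: reduction to rank one.* Reserve $r_0-1$ coordinates for fixed shared directions. Reserve two blocks of $r-r_0-1$ coordinates for fixed group-specific directions, one block for odd $k$ and one for even $k$. Give all these directions eigenvalue $\lambda$. On the reserved coordinates, the average projector has norm at most $2/3\le1-\theta$.

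There remain $q+2$ coordinates, where $q=p-2r+r_0+1\ge3$ and $q\asymp p$. In them we choose one shared direction $u$ and one direction $v_k$ for each group.

Suppose that all eigenvalues equal $\lambda$. Then $\Omega_k^{-1}=I+\lambda\Pi_k$, where $\Pi_k$ projects onto $C(U_0)\oplus C(U_k)$. For two such parameters, direct calculation gives

$$\mathrm{KL}=\frac{m\lambda^2}{4(1+\lambda)}\sum_k\|\Pi_k-\Pi_k'\|_F^2. \tag{6}$$

*Step 2: the term $T_1$.* Set $v_k=e_1$ for odd $k$ and $v_k=e_2$ for even $k$. In the other $q$ coordinates take $u=(\sqrt{1-\delta^2|\xi|^2},\delta\xi)$, with $\delta\le1/2$. Let $\xi$ range over a $1/4$-separated subset of the unit ball of $\mathbb R^{q-1}$ with at least $4^{q-1}$ points. The pairwise losses are $\asymp\delta$, and (6) is $\lesssim n\lambda\delta^2$. Fano's inequality applies with $\delta$ a small multiple of $1\wedge T_1$.

*Step 3: the term $T_2$.* Put $\vartheta=\min(3\theta,1/2)$, $u=e_1$ and $v_k=\sqrt{1-\vartheta}\,e_2+(-1)^k\sqrt\vartheta\,e_3$. On the span of $e_2,e_3$, the matrix $K^{-1}\sum_kv_kv_k^T$ has trace one and determinant at least $\frac89\vartheta(1-\vartheta)\ge\theta(1-\theta)$. Its norm is therefore at most $1-\theta$.

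Rotate the $(e_1,e_2)$ plane by $\phi$. The unit normal to $u,v_k$ inside the span of $e_1,e_2,e_3$ moves by at most $\sqrt\vartheta\,\phi$, so (6) is $\lesssim n\lambda\theta\phi^2$. The two parameters are at distance $\sin\phi$. Le Cam's two-point bound applies with $\phi$ a small multiple of $1\wedge T_2$.

*Step 4: the case $n<p-r_0$.* Apply a Haar-distributed orthogonal matrix to a parameter from Step 2. Since $\Omega_k=(1-\tau)(I-\Pi_k)+\tau I$, the observations can be simulated from noiseless data $Y_i^\circ\sim\mathcal N_p(0,I-\Pi_k)$. Give these data to the estimator.

The orthogonal complement $N$ of their span contains $C(U_0)$ and has dimension $d>r_0$. By invariance, $C(U_0)$ is conditionally a uniform $r_0$-dimensional subspace of $N$. Any estimate is orthogonal to some $(d-r_0)$-dimensional subspace of $N$. Projecting a uniform unit vector of $C(U_0)$ onto that subspace shows that the squared loss stochastically dominates $\mathrm{Beta}(\frac{d-r_0}2,\frac{r_0}2)$. This in turn dominates $\mathrm{Beta}(\frac12,\frac{r_0}2)$, which gives the constant lower bound.

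*Step 5: a prior for the term $T_3$.* We may now assume $n\ge p/2$, so that $1/K\le2m/p$. Choose a small constant $c_1\le1/4$ such that $m\le c_1p$ implies $m\le q/10$. If $m>c_1p$ and $\theta>\tau/1600$, then

$$T_3\le\frac\tau\theta\sqrt{\frac p{nm}}\lesssim T_2,$$

and nothing remains to be proved. Otherwise set

$$\vartheta=\begin{cases}\theta(1+\sqrt{m/p}),&m\le c_1p,\\ 400\,\theta,&m>c_1p,\end{cases}\qquad\qquad \omega=\frac\vartheta{1-\vartheta}.$$

In both cases $\vartheta\le1/2$, $\vartheta\lesssim\theta$ and $\vartheta-\theta\lesssim\theta\sqrt{m/p}$.

Take $u=e_1$ and $v_k=(e_2+w_k)/\sqrt{1+\omega}$, with the $w_k$ independent and distributed as in Lemma 2.1. We claim that $G=K^{-1}\sum_kv_kv_k^T$ satisfies $\|G\|_F\le1-\theta$ with probability at least $0.98$. Writing $\gamma_{kl}=w_k^Tw_l/\omega$, we have

$$\|G\|_F^2=K^{-2}\sum_{k,l}(1-\vartheta+\vartheta\gamma_{kl})^2.$$

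Suppose first that $m\le c_1p$. The variable $\|G\|_F^2-(1-\vartheta)^2$ is nonnegative, with mean at most $2\vartheta(1/K+1/q)\lesssim\theta m/p$. Also $(1-\theta)^2-(1-\vartheta)^2\ge\theta\sqrt{m/p}$. Markov's inequality proves the claim when $c_1$ is small.

Suppose next that $m>c_1p$. Since $q\ge3$, we have $\mathbb P(\gamma_{kl}>0.98)\le0.01$ for $k\ne l$. With probability at least $0.98$, at least half of the pairs $k\ne l$ therefore have $\gamma_{kl}\le0.98$. Each such pair satisfies $1-(v_k^Tv_l)^2\ge\vartheta/50$. Thus $1-\|G\|_F^2\ge\vartheta/200=2\theta$, which proves the claim.

*Step 6: matching the variances.* Give $u$ the eigenvalue $\lambda$. Give every $v_k$ the eigenvalue $\ell\in[\lambda,\kappa\lambda]$ determined by

$$\tau(1-\lambda/\ell)=\min(\vartheta,\theta_c).$$

Lemma 2.1 applies with $a=\lambda$ and $b=\ell/(1+\omega)$, and

$$\lambda\omega-\mu=(1+\omega)\Big(\frac\vartheta\tau-1+\frac\lambda\ell\Big)=\frac{(1+\omega)(\vartheta-\theta_c)_+}{\tau}\ge0.$$

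If $m\le c_1p$, then $m\le q/10$. Otherwise $\vartheta\le\tau/4$, so $\mu\le\lambda\omega\le1/2$. In either case (4) gives

$$K\mathcal I\lesssim\frac n{\tau^2}\Big[(\theta-\theta_c)_+^2+\theta^2\frac mp\Big]\le T_3^{-2}.$$

Compare this prior with its rotation by $\phi$ in the $(e_1,e_2)$ plane. The square roots of the two marginal densities are at $L^2$ distance at most $\phi\sqrt{K\mathcal I}/2$. For $\phi$ a small multiple of $1\wedge T_3$, their total variation distance is at most $0.1$. Under one of the two priors, the loss is then at least $\frac12\sin\phi$ with probability at least $0.45$. Each prior puts mass at most $0.02$ outside $\mathcal P(\lambda,\kappa,\theta)$, so the theorem follows. $\square$

## 3 Guarantee for Algorithm 2

Put $\Omega=K^{-1}\sum_k\Omega_k$ and $\Delta_k=\Omega_k-\Omega$. We use one of two population matrices $F$, with an associated gap $g$ and noise level $\rho$.

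| Case | Condition | $F$ | $g$ | $\rho$ |
|---|---|---|---|---|
| (a) | $\theta-\theta_c\le\theta\sqrt{m/p}$ | $H:=K^{-1}\sum_k\Delta_k^2$ | $\theta/2$ | $\tau\sqrt{p/(nm)}$ |
| (b) | $\theta-\theta_c>\theta\sqrt{m/p}$ | $(I-\Omega)(\Omega-\tau I)$ | $(\theta-\theta_c)/2$ | $\tau/\sqrt n$ |

The matrix $H$ is an unwhitened form of the sliced average variance matrix of Cook and Weisberg (1991). Unbiased estimation of such quadratic functionals from $m\ll p$ observations is in the spirit of Kong and Valiant (2018).

**Algorithm 2.** Fix an integer $J$. Split each group into a pilot batch of size $\lceil(1-\epsilon/4)m\rceil$ and $2J$ further batches of size $\lfloor\epsilon m/(16J)\rfloor$, discarding the rest.

1. Let $\hat\Omega$ be the average of $Y_iY_i^T$ over all pilot batches. Divide $[1.2\tau,1.6\tau]$ into $10r+1$ equal intervals. Let $t$ be the midpoint of the first interval whose interior contains no eigenvalue of $\hat\Omega$. Let $L$ be the span of the eigenvectors with eigenvalue below $t$. If no such interval exists, or if $\dim L<r_0$, return an arbitrary estimate.

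2. For $j\le J$, let $M_k'$ and $M_k''$ be the averages of $Y_iY_i^T$ over batches $2j-1$ and $2j$ of group $k$. Let $M'$ and $M''$ be their averages over $k$. Set
$$\hat F_j=\begin{cases}K^{-1}\sum_k(M_k'-M')(M_k''-M''),&\text{case (a)},\\ (I-M')(M''-\tau I),&\text{case (b)}.\end{cases}$$

3. Define $\hat h(y)=\max\{0,\max_jy^T\hat F_jy\}$, $D(y)=(\rho^2|y|^2+\tau\hat h(y)/n)^{1/2}$, and
$$s(x)=\inf_{a\le0}\ \max_{j\le J}\ \sup_{0\ne y\in L}\frac{|y^T(\hat F_j-aI)x|}{D(y)}.$$
Return $\hat U_0=(x_1,\dots,x_{r_0})$, an orthonormal frame in $L$ that minimizes $\max_is(x_i)$ to within $1$.

Step 3 looks for approximate eigenvectors common to all the $\hat F_j$. We need several copies because the misalignment may be carried by a few groups. One copy can then be very noisy, but in each direction some copy will be at least as large as its mean. Hulls of split estimates are used for confidence sets by Kuchibhotla et al. (2024).

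**Theorem 3.1 (Guarantee for Algorithm 2).** *Assume (2), and fix $\epsilon\in(0,1]$ and $\alpha\in(0,1)$. There are $J$ and $m_0$, depending only on $(r,\epsilon,\alpha)$, with the following property. If $m\ge m_0$ and $n\ge(1+\epsilon)p$, then at every parameter in $\mathcal P(\lambda,\kappa,\theta)$, with probability at least $1-\alpha$,*

$$\|\sin\Theta(\hat U_0,U_0)\|\lesssim T_1+T_2+T_3.$$

*The implied constant depends only on $(r,\epsilon,\alpha)$.*

The four lemmas below use the assumptions of this theorem. Their constants may depend on $(r,\epsilon,\alpha)$. "With high probability" means with probability at least $1-\alpha/100$, once $m_0$ and the constants are suitably chosen. We may assume that $T_1$ is below a small constant, since the theorem is otherwise trivial.

Let $Q=I-U_0U_0^T$, $B_k=\Sigma_k(I+\Sigma_k)^{-1}$ and $B=K^{-1}\sum_{k=1}^KB_k$. Then $Q$ commutes with every $\Omega_k$, and

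$$Q\Omega=Q-B,\qquad \Delta_k=B-B_k,\qquad 0\preceq\Omega_k\preceq I,\qquad \operatorname{tr}(I-\Omega)\le r.$$

Write $F=F_0+F_1$, where $F_1=QF$.

**Lemma 3.2 (Population gap).** *We have $Q\Omega\succeq\theta Q$, $H\preceq B\Omega$, $F_0\preceq0$, and $gB\preceq F_1\preceq B\Omega$.*

*Proof of Lemma 3.2.* The nonzero eigenvalues of $B_k$ lie in $[1/2,\beta]$, where $\beta=\kappa\lambda/(1+\kappa\lambda)$, or $\beta=1$ if $\kappa=\infty$. Hence $\|B\|\le\beta(1-\theta)$. On $C(U_0)^\perp$, the eigenvalues of $\Omega$ are therefore at least

$$1-\beta(1-\theta)=\tau+\beta(\theta-\theta_c),$$

which is at least $\theta$. On $C(U_0)$ they are at most $\tau$. This proves the first claim and the claims about $F$ in case (b).

Next, $HU_0=0$ and $H=K^{-1}\sum_kB_k^2-B^2\preceq B-B^2=B\Omega$. For a unit vector $y$, Cauchy–Schwarz gives

$$(y^TBx)^2=\Big(\frac1K\sum_k(U_kU_k^Ty)^TB_kx\Big)^2\le\frac{1-\theta}K\sum_k|B_kx|^2.$$

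Thus $B^2\preceq(1-\theta)K^{-1}\sum_kB_k^2$, and so $H\succeq\theta K^{-1}\sum_kB_k^2\succeq\theta B/2$. $\square$

**Lemma 3.3 (Pooled lower bound).** *With high probability, $\hat\Omega\succeq c\,\Omega$ for a constant $c>0$.*

*Proof of Lemma 3.3.* Split every pilot batch in the same way, assigning a fraction $1-\epsilon/6$ (rounded up) to the first part. This gives independent data matrices $Y'$ and $Y''$. The first has $n'\ge(1+\epsilon/4)p$ rows. The second has $m''\asymp m$ rows from each group. Put $Z'=Y'\Omega^{-1/2}$ and $Z''=Y''\Omega^{-1/2}$.

Write $Y'=G-R$, where $G$ has standard Gaussian rows $g_i$ and $R$ has rows $(I-\Omega_k^{1/2})g_i$. Then $\mathbb E\|R\|_F^2\le rn$. The singular values of $G$ lie in $[\sqrt{n'}-\sqrt p-x,\ \sqrt{n'}+\sqrt p+x]$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). By Markov's and Weyl's inequalities, with high probability only a bounded number of the singular values of $Y'$ are below $c'\sqrt n$, for a constant $c'>0$. The same holds for $Z'$, because $\Omega\preceq I$. Let $N$ be the span of the corresponding right singular vectors of $Z'$.

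The matrices $\tilde\Omega_k=\Omega^{-1/2}\Omega_k\Omega^{-1/2}$ average to $I$. For unit vectors $x,y$, the variable $x^TZ''^TZ''y/(Km'')$ therefore has mean $x^Ty$ and variance at most

$$\frac2{m''K^2}\sum_k(x^T\tilde\Omega_kx)(y^T\tilde\Omega_ky)\le\frac2{m''}.$$

Since $N$ is independent of $Z''$ and has bounded dimension, Chebyshev's inequality gives $|Z''x|\gtrsim\sqrt n|x|$ for all $x\in N$, with high probability.

We also have $\|Z''\|\lesssim\sqrt n$ with high probability. Indeed, $\Omega$ has at most $2r$ eigenvalues below $1/2$. On their eigenspace, the expected squared Frobenius norm of $Z''$ is at most $2rn$. On its complement, use $\sqrt2\|Y''\|\lesssim\sqrt n$, which follows by decomposing $Y''$ as above.

Finally, write $x=x_1+x_2$ with $x_1\in N$ and $x_2\perp N$. Then $\sqrt n|x_2|\lesssim|Z'x|$ and $\sqrt n|x_1|\lesssim|Z''x|+\sqrt n|x_2|$. Hence $n|x|^2\lesssim|Z'x|^2+|Z''x|^2$, as required. $\square$

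Let $P$ be the projector onto $L$, and put $L_0=C(PU_0)$.

**Lemma 3.4 (Pilot subspace).** *With probability at least $1-\alpha/4$, the threshold $t$ exists, $\dim L\le10r$ and $\dim L_0=r_0$. On the same event, all unit vectors $y\in L$ and $x\in L_0$ satisfy*

$$y^T\Omega y\lesssim\tau,\qquad y^T\Omega y\le0.9,\qquad |Qx|\lesssim T_1+T_2,\qquad x^TB\Omega x\lesssim\tau/n. \tag{7}$$

*Proof of Lemma 3.4.* Let $y$ be a unit vector with $y^T\hat\Omega y\le1.6\tau$. Lemma 3.3 gives $y^T\Omega y\le1.6\tau/c$. If this bound exceeds $0.9$, then $\tau$ is bounded below, so $p/n$ is small because $T_1$ is small. Bernstein's inequality on a net of the sphere then gives $\|\hat\Omega-\Omega\|\le0.1$ with high probability. Thus $y^T\Omega y\le0.9$ in either case.

Since $\operatorname{tr}(I-\Omega)\le r$, at most $10r$ eigenvalues of $\hat\Omega$ lie in $[0,1.6\tau]$. Hence $t$ exists, and $\hat\Omega$ has no eigenvalue in $(t-\delta\tau,t+\delta\tau)$, where $\delta=0.2/(10r+1)$.

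The vectors $U_0^TY_i$ are i.i.d. with covariance at most $\tau I$. So $U_0^T\hat\Omega U_0\preceq1.1\tau I$ with high probability. Since $t\ge1.2\tau$, this implies $|Pu|^2\ge1/12$ for every unit vector $u\in C(U_0)$. Therefore $\dim L_0=r_0$, and every unit vector in $L_0$ equals $PU_0\xi$ for some $|\xi|\le\sqrt{12}$.

It remains to bound $QPU_0$. Put $S=Q\hat\Omega Q$ and $R=Q\hat\Omega U_0$. Inverses of $S$ are taken on $C(U_0)^\perp$. Let $\Pi_+$ be the spectral projector of $S$ for $[t,\infty)$, and let $\Pi_-=Q-\Pi_+$. We have $Q\hat\Omega=S+RU_0^T$, and $P$ commutes with $\hat\Omega$. Iterating the resulting Sylvester equations gives the convergent series

$$\Pi_+P=-\sum_{j\ge0}S^{-j-1}\Pi_+RU_0^T\hat\Omega^jP,\qquad \Pi_-(I-P)=\sum_{j\ge0}S^j\Pi_-RU_0^T\hat\Omega^{-j-1}(I-P).$$

Also $QPU_0=\Pi_+PU_0-\Pi_-(I-P)U_0$. For a fixed matrix $\Psi\succeq0$, it follows that $\|\Psi^{1/2}QPU_0\|_F\le\Xi_t$, where

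$$\Xi_t=\sum_{j\ge0}(t-\delta\tau)^j\|\Psi^{1/2}S^{-j-1}\Pi_+R\|_F+\sum_{j\ge0}(t+\delta\tau)^{-j-1}\|\Psi^{1/2}S^j\Pi_-R\|_F.$$

Fix one of the $10r+1$ candidate values of $t$, and condition on all the pilot vectors $QY_i$. These are independent of the vectors $U_0^TY_i$. Each column of $R$ is then centered Gaussian with covariance at most $(2\tau/n)S$. Moreover,

$$S^{-2j-1}\Pi_+\preceq t^{-2j}S^{-1},\qquad S^{2j+1}\Pi_-\preceq t^{2j+2}S^{-1}.$$

Summing two geometric series bounds the conditional mean of $\Xi_t$ by

$$\frac{2t}{\delta\tau}\Big(\frac{2r_0\tau}n\operatorname{tr}(\Psi S^{-1})\Big)^{1/2}.$$

Markov's inequality, a union bound over the candidates, and Lemma 3.3 now give

$$\|\Psi^{1/2}QPU_0\|_F^2\lesssim\frac\tau n\operatorname{tr}(\Psi Q\Omega^{-1}).$$

For $\Psi=Q$, the trace is $\operatorname{tr}Q+\operatorname{tr}(B\Omega^{-1})\le p+r/\theta$. For $\Psi=B\Omega$, it is $\operatorname{tr}B\le r$. These two choices prove the last two bounds in (7). $\square$

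**Lemma 3.5 (Second stage).** *Condition on pilot data in the event of Lemma 3.4. There is a constant $A$ such that, with probability at least $1-\alpha/4$,*

$$y^TFy\le\hat h(y),\qquad |y^T(\hat F_j-F_0)x|\le A\,D(y)\,|x| \tag{8}$$

*for all $y\in L$, $x\in L_0$ and $j\le J$.*

*Proof of Lemma 3.5.* The first inequality uses the method of Hayakawa et al. (2022). The $\hat F_j$ are i.i.d. with mean $F$. Any linear functional $\xi$ of $P(\hat F_j-F)P$ is a centered polynomial of degree at most four in Gaussian variables. Hypercontractivity gives $\|\xi\|_4\le9\|\xi\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality then gives $\mathbb E\xi_+=\|\xi\|_1/2\ge\|\xi\|_2/162$, and so $\mathbb P(\xi\ge0)\ge162^{-2}$.

We use the following result of Hayakawa et al. (2023), restated as Theorem 2 of Hayakawa et al. (2022). Suppose that every closed half-space containing a point of $\mathbb R^d$ has probability at least $\gamma$. Then $\lceil3d/\gamma\rceil$ independent draws contain that point in their convex hull with probability at least $1/2$.

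Apply this with $d\le100r^2$, and repeat it $O(\log(2/\alpha))$ times. For a suitable $J=J(r,\alpha)$, the matrix $PFP$ lies in the convex hull of the $P\hat F_jP$ with high probability. This proves the first inequality in (8).

For the second, fix $y\in L$ and a unit vector $x\in L_0$. Every eigenvalue of $\Omega_k$ is at most $\tau$ or equal to $1$. Together with (7), this gives

$$y^T\Omega_ky\le\tau|y|^2+|\Omega_ky|^2\lesssim\tau|y|^2+|\Delta_ky|^2. \tag{9}$$

By Lemma 3.2 and (7),

$$\sum_k|\Delta_kx|^2=Kx^THx\lesssim\tau/m,\qquad\text{and hence}\qquad \max_kx^T\Omega_kx\lesssim\tau. \tag{10}$$

Let $E_k'=M_k'-\Omega_k$ and $E_k''=M_k''-\Omega_k$. The Gaussian fourth-moment formula gives

$$\operatorname{Cov}(E_k'y)\preceq\frac{A_1}m(y^T\Omega_ky)\,\Omega_k \tag{11}$$

for a constant $A_1$, and likewise for $E_k''x$.

In case (a), we have $F_0=0$ and

$$\begin{aligned}y^T\hat F_jx={}&y^THx+\frac1K\sum_k(\Delta_ky)^TE_k''x+\frac1K\sum_k(E_k'y)^T\Delta_kx\\&+\frac1K\sum_{k,l}\Big(1_{k=l}-\frac1K\Big)(E_k'y)^TE_l''x.\end{aligned}$$

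Within each sum the summands are uncorrelated. By (7) and (9)–(11), the second moments of the four terms are at most a constant times, respectively,

$$\frac\tau ny^THy,\qquad \frac\tau ny^THy,\qquad \frac{\tau^2}{n^2}|y|^2+\frac\tau{nm}y^THy,\qquad \frac{p\tau}{nm}y^T\Omega y.$$

Their total is $\lesssim\Gamma(y):=\rho^2|y|^2+(\tau/n)y^THy$.

In case (b), let $E'$ and $E''$ be the averages of the $E_k'$ and $E_k''$. Then

$$y^T(\hat F_j-F_0)x=y^TF_1x+y^T(I-\Omega)E''x-(E'y)^T(\Omega-\tau I)x-(E'y)^TE''x.$$

The first term has square at most $(y^T\Omega y)(x^TB\Omega x)$. Up to constants, the covariances of $E''x$ and $E'y$ are at most $(\tau/n)\Omega$ and $(\tau/n)|y|^2I$. Also $|(\Omega-\tau I)x|^2\lesssim\tau$ and $p\le n$. All four second moments are therefore $\lesssim\Gamma(y):=\rho^2|y|^2$.

In either case, choose an orthonormal basis of $L_0$ and a basis of $L$ that is orthonormal for $\Gamma$. Sum the second moments over these bases and over $j$. Markov's inequality and Cauchy–Schwarz give $|y^T(\hat F_j-F_0)x|\lesssim\Gamma(y)^{1/2}|x|$, simultaneously for all $y$, $x$ and $j$. The first inequality in (8) implies $\Gamma(y)\le D(y)^2$, which completes the proof. $\square$

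*Proof of Theorem 3.1.* Work on the events of Lemmas 3.4 and 3.5. The matrix $PF_0P$ is negative semidefinite, and its column space lies in $L_0$. So $L_0$ has an orthonormal basis of eigenvectors of $PF_0P$ with nonpositive eigenvalues. By (8), each of them has $s\le A$. Every column $x$ of $\hat U_0$ therefore has $s(x)\le A+1$, and there is $a\le0$ such that

$$|y^T(\hat F_j-aI)x|\le(A+2)D(y)\qquad\text{for all }y\in L,\ j\le J.$$

Write $x=x_0+v$, with $x_0\in L_0$ and $v\in L\cap L_0^\perp=L\cap C(U_0)^\perp$. Since $v^TF_0=0$,

$$v^T(\hat F_j-aI)x=v^T\hat F_jv+v^T(\hat F_j-F_0)x_0-a|v|^2.$$

Taking $y=v$ and using (8), we obtain $\hat h(v)\le(2A+2)D(v)$. By the definition of $D$, this implies

$$\hat h(v)\lesssim\rho|v|+\tau/n.$$

On the other hand, (8), Lemma 3.2 and (7) give

$$\hat h(v)\ge v^TF_1v\ge g\,v^T(I-\Omega)v\ge0.1\,g|v|^2.$$

Hence $|v|\lesssim\rho/g+\sqrt{\tau/(ng)}$.

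In both cases $\rho/g\le4T_3$. In case (a), and in case (b) with $\theta\ge2\theta_c$, we have $g\ge\theta/4$, so $\sqrt{\tau/(ng)}\le2T_2$. In the remaining case $g\le\tau$, so $\sqrt{\tau/(ng)}\le\rho/g$. Therefore

$$|Qx|\le|Qx_0|+|v|\lesssim T_1+T_2+T_3.$$

There are at most $r$ columns, so the same bound holds for $\|Q\hat U_0\|$. $\square$

## 4 Extensions

**Joint covariance model**

Lemma 2.1 also applies to Hu's original model, $Y_i\sim\mathcal N_p(0,\Sigma_0+\Sigma_k+I)$. There the third term persists beyond $\theta_c$.

**Theorem 4.1 (Lower bound for the covariance model).** *Assume (2), $\kappa\ge2$ and $n\ge p$. In the joint covariance model, with a constant depending only on $r$,*

$$\mathcal R\gtrsim1\wedge\Big(T_1+T_2+\frac\tau\theta\sqrt{\frac p{nm}}\Big).$$

*Proof of Theorem 4.1.* Formula (6) is unchanged, so Steps 1–3 of Theorem 2.2 give the first two terms. For the third, use the reduction and the prior of Step 5. Give $u$ the eigenvalue $\lambda$ and $v_k$ the eigenvalue $\ell=\lambda(1+\omega)\le2\lambda$.

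The precision matrix has the form in Lemma 2.1, with $a=-\lambda/(1+\lambda)$ and $b=-\lambda/(1+\ell)$. These values satisfy $b-a-ab\omega=0$. Hence (3) gives $K\mathcal I\lesssim n\lambda^2\theta^2m/p$, and we conclude as in Step 6. $\square$

In the setting of Corollary 1.2 with $\kappa\ge2$, the covariance model thus has error $\gtrsim\sqrt{p/(nm)}$ at both values of $\theta$. At the larger value, the precision model is easier by a factor of at least order $\sqrt{p/m}$.

Theorem 2.1 of Hu (2023) states the rate $\lambda^{-1}\sqrt{p/n}$ for the covariance model. No estimator attains that rate with a constant independent of $\lambda$ and $\theta$. The obstruction $T_1$ is classical (Cai et al., 2013), and the other two terms are analogues of the JIVE bounds cited in Section 1.

**Very small groups**

Some lower bound on $m$ in terms of the rank is necessary in Theorem 1.1. Let $r_k=r_1>m$ for all $k$, $K\ge3$ and $\theta=1/K$. Take $U_2=\dots=U_K$, take $U_1$ orthogonal to them, and set all eigenvalues to $\lambda$.

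Apply a Haar rotation inside $C(U_0)\oplus C(U_2)$. Only the first group has noiseless data with a component in this space. Given all the noiseless data, $C(U_0)$ is therefore uniform in a space of dimension at least $r_0+r_1-m>r_0$. Step 4 of Theorem 2.2 gives $\mathcal R\gtrsim1$ for every $\lambda$, although $T_1+T_2+T_3\to0$ as $\lambda\to\infty$.

**Cases not covered**

The upper bound does not cover $p-r_0\le n<(1+\epsilon)p$ or $\lambda<1$. We have not determined the dependence on growing ranks, and our value of $m_0$ is large and not optimized. Algorithm 2 uses $\sigma$, $\lambda$, $r_0$ and $r$, and it needs $\kappa$ and $\theta$ to choose between cases (a) and (b). We do not claim adaptation to these parameters.
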